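# A Short Proof of the Bootstrap Convergence Rate for Multidimensional Density Kernel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the almost sure bootstrap rate stated by Li and Qiu, for a density with bounded second derivatives, a bounded kernel with finite second moment, and bandwidth parameter $0<\lambda\le 4/(d+1)$. For a fixed scaling matrix, which is the case their argument treats, the proof applies one elementary inequality twice, and the range of $\lambda$ is sharp. A separate conditioning argument covers the sample covariance matrix when third moments are finite.

*Keywords:* Bootstrap, kernel density estimator, convergence rate, Stein's method.

## 1. Introduction

Efron's Bootstrap [1] estimates the law of a statistic by drawing new samples from the data. Singh [2] obtained almost sure rates for the mean through normal approximation. Li and Qiu [3] followed that route for kernel density estimators, and Hall and Kang [4] studied the related problem of data-chosen bandwidths. Let $X,X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$. Under $P^*$, let $X_1^*,\dots,X_n^*$ be independent draws from the empirical law of $X_1,\dots,X_n$. For a positive definite matrix $S$, put
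$$f_n(x)=\frac1{nh^d\det(S)^{1/2}}\sum_{i=1}^nK\Big[\frac{(x-X_i)^TS^{-1}(x-X_i)}{h^2}\Big].$$
Define $f_n^*$ by replacing $X_i$ with $X_i^*$ and keeping $S$.

The proof in [3] uses five quoted lemmas, two Berry–Esseen type estimates deferred to an earlier paper, comparisons between normal laws, and Bernstein's inequality. It calls $S$ the sample covariance, but treats the summands as independent, as they are for nonrandom $S$.

We replace that argument by Lemmas 1–3 and Section 4.1, which quote no limit theorem except the Borel–Cantelli lemma. Lemma 1 tolerates an inexact mean and variance, so both laws are compared directly with one normal law. The Berry–Esseen theorem, the third kernel moments and the comparison of normal scales all drop out. The idea of Lemma 1 is the zero-bias coupling of Goldstein and Reinert [5] in Stein's method, used as in [6, Theorem 3.27] and [7, Theorem 2.3].

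Section 4.2 is longer and has no counterpart in [3]. It handles the dependence created by the sample covariance. Conditioning to obtain independent blocks is a familiar device (see, for example, [8]); here the conditioning is chosen to freeze $S$.

## 2. Main results

**Theorem.** Fix $x\in\mathbb R^d$ and assume:

a) $f(x)>0$, and $f''$ is continuous and bounded on $\mathbb R^d$;

b) $k(u)=K(|u|^2)$ is a bounded probability density on $\mathbb R^d$ with $\int|u|^2k(u)\,du<\infty$;

c) $h=\big((\log n)^{1/2}/n\big)^{1/(d(1+\lambda))}$, where $0<\lambda\le4/(d+1)$;

d) either (i) $S$ is a fixed positive definite matrix, or (ii) $S$ is the sample covariance matrix and $E|X|^3<\infty$.

Put
$$T=\sqrt{nh^d}\det(S)^{1/2}\big(f_n(x)-f(x)\big),\qquad T^*=\sqrt{nh^d}\det(S)^{1/2}\big(f_n^*(x)-f_n(x)\big).$$
Then, with $\|\cdot\|_\infty$ the supremum over $z$,
$$\|P^*(T^*\le z)-P(T\le z)\|_\infty=O(r_n)\quad\text{a.s.},\qquad r_n=\frac{(\log n)^{\frac{\lambda(1+d)+d}{4d(1+\lambda)}}}{n^{\frac{\lambda}{2d(1+\lambda)}}}.$$
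In particular, the distance is $o(r_nM_n)$ a.s. for every $M_n\to\infty$.

The last assertion is the conclusion of [3], where $M_n$ and $\lambda$ are left unspecified. The hypotheses compare as follows.

- The kernel condition is imposed on $k$, which makes $f_n$ a density. The remaining side conditions of [3] hold automatically.
- The proof in [3] uses a bias bound $O(h^{d\lambda})$, which in general requires $\lambda\le2/d$. Our range contains this one and cannot be enlarged in case (i).
- No moment condition appears in [3], but case (ii) is false without one. For $d=1$ and $\lambda=2$, the exponent 3 cannot be lowered.

The counterexamples are in Section 4.3.

## 3. Several Lemmas

Translate so that $x=0$, and take $n$ large. Write $N=nh^d$ and, for $l=1,2$,
$$k_A(y)=k(A^{-1/2}y/h),\qquad a_l(A)=\det(A)^{1/2}\int k^l,\qquad\sigma^2(A)=f(0)a_2(A).$$
All estimates are uniform for $A$ in a compact set of positive definite matrices. Averaging Taylor's formula over unit balls shows that $f$ is bounded.

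By c), the numbers $r_n$, $\sqrt{(\log n)/N}$ and $\sqrt N h^2$ equal $(\log n)^{1/4}$ times $h^{\lambda/2}$, $h^{d\lambda/2}$ and $h^{2-d\lambda/2}$, respectively. Since $\lambda\le4/(d+1)\le2$,
$$\max\big\{\sqrt{(\log n)/N},\ \sqrt Nh^2,\ h,\ n^{-1/3}\big\}\le r_n.\tag{1}$$

**Lemma 1.** Let $W$ be a finite sum of independent variables $\xi_i$ with $|\xi_i-E\xi_i|\le\varepsilon$, and let $\Phi$ be the standard normal distribution function. Then
$$\|P(W\le z)-\Phi(z)\|_\infty\le|EW|+2|\operatorname{Var}W-1|+10\varepsilon .$$

*Proof.* Since $\Phi'\le1/2$, we may centre the $\xi_i$. We may also assume that $v=\operatorname{Var}W$ lies in $[1/2,3/2]$. Put
$$g(w)=e^{w^2/2}\int_{-\infty}^w\big(1_{t\le z}-\Phi(z)\big)e^{-t^2/2}dt,\qquad\text{so that}\qquad g'(w)-wg(w)=1_{w\le z}-\Phi(z).$$
The integral over the whole line vanishes, so $|g(w)|\le\int_0^\infty e^{-|w|s-s^2/2}ds\le\min(2,1/|w|)$. Hence $|g'|\le2$.

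Independently of the $\xi_i$, choose $(I,\eta)$ with $P(I=i,\eta\in dt)=t^2P(\xi_i\in dt)/v$, and an independent $\tau$ uniform on $[0,1]$. Then $\widetilde W=W-\xi_I+\tau\eta$ is within $2\varepsilon$ of $W$. Integrating over $\tau$ gives
$$vEg'(\widetilde W)=\sum_iE\big[\xi_i\big(g(W)-g(W-\xi_i)\big)\big]=E[Wg(W)].$$
Therefore
$$P(\widetilde W\le z)-\Phi(z)=(1-v)Eg'(\widetilde W)+E\big[Wg(W)-\widetilde Wg(\widetilde W)\big].$$
This has modulus at most $2|v-1|+4\varepsilon(E|W|+1)\le2|v-1|+9\varepsilon$. Applying the bound at $z\pm2\varepsilon$ transfers it to $W$ at a further cost of $\varepsilon$. ∎

**Lemma 2.** If $|\varphi(y)+\varphi(-y)-2\varphi(0)|\le L|y|^2$ for all $y$, then
$$h^{-d}\int k_A^l\varphi=a_l(A)\varphi(0)+O(Lh^2),\qquad l=1,2.$$
By a), this applies to $\varphi=f$.

*Proof.* Substitute $y=hA^{1/2}u$, average over $\pm u$, and use $\int|u|^2k^l<\infty$. ∎

**Lemma 3.** For each $p>0$ there is $C_p$ such that, for each nonrandom $A$ and $n'\le n$, with probability at least $1-4n^{-p}$,
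$$\Big|\sum_{i\le n'}\big(k_A^l(X_i)-Ek_A^l(X)\big)\Big|\le C_p\sqrt{N\log n},\qquad l=1,2.\tag{2}$$

*Proof.* The summands $V_i$ are bounded and centred, and $EV_i^2\le Ch^d$ by Lemma 2. Take $t=\sqrt{(\log n)/N}\to0$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $E\exp(\pm t\sum V_i)\le e^{CNt^2}=n^C$. Markov's inequality gives (2) with $C_p=C+p$. ∎

The last lemma is needed only in case (ii). Let $B$ be the unit ball, let $f_0=f1_B/P(X\in B)$, and let $\psi(y)$ be the vector of all distinct monomials of degree 1 or 2 in $y$.

**Lemma 4.** There is $m=m(d)$ with the following property. Let $Y_1,\dots,Y_m$ be independent with density $f_0$, and put $U=\sum\psi(Y_i)$. Given $U$, the variables $Y_1$ and $(Y_1,Y_2)$ have densities $\varphi$ and $\chi$ such that
$$E\varphi(0)=f_0(0),\qquad \|\varphi\|_{C^2(B)}+\sup\chi+\varphi(0)^2\le L,$$
where $L$ is a function of $U$ with $EL<\infty$.

*Proof.* We use the van der Corput estimate [9, Proposition 2.1]: for $F\in C^1(B)$,
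$$\Big|\int_Be^{it\cdot\psi}F\Big|\le C|t|^{-1/2}\|F\|_{C^1(B)}.$$
By Fourier inversion, if $m$ is large and $j\ge m-2$, then $\sum_{i\le j}\psi(Y_i)$ has a compactly supported density $p_j\in C^{d+2}$. Thus
$$\varphi(y)=\frac{f_0(y)\,p_{m-1}(U-\psi(y))}{p_m(U)},\qquad\chi(y,y')=\frac{f_0(y)f_0(y')\,p_{m-2}(U-\psi(y)-\psi(y'))}{p_m(U)}.$$
Take $L=C/p_m(U)$, which is integrable because $p_m$ has compact support. The bounds on $\|\varphi\|_{C^2(B)}$ and $\chi$ are immediate. Both claims about $\varphi(0)$ follow from $p_{m-1}^2\le Cp_m$, which we now prove.

Let $Q$ be the Taylor polynomial of degree $d-1$ at $0$ of $y\mapsto p_{m-1}(u-\psi(y))$. Its error on $tB$ is $O(t^d)$, uniformly in $u$. Norms on polynomials of this degree are equivalent, and $f_0$ is bounded below near $0$. So for all sufficiently small $t>0$,
$$p_{m-1}(u)=Q(0)\le Ct^{-d}\int_{tB}|Q|\le C'\big(t^{-d}p_m(u)+t^d\big).$$
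Take $t^{2d}$ to be a small constant times $p_m(u)$, or let $t\to0$ if $p_m(u)=0$. ∎

## 4. Proofs of Theorem

In the present notation,
$$T=\frac1{\sqrt N}\sum_{i=1}^n k_S(X_i)-\sqrt Na_1(S)f(0),\qquad T^*=\frac1{\sqrt N}\sum_{i=1}^n\big(k_S(X_i^*)-k_S(X_i)\big).$$

### 4.1. Fixed matrix

By Lemma 2 and (1),
$$ET=O(\sqrt Nh^2)=O(r_n),\qquad\operatorname{Var}T=\sigma^2(S)+O(h^2+h^d)=\sigma^2(S)+O(r_n).$$
Lemmas 2 and 3, with $p=2$, and Borel–Cantelli give
$$\hat\mu_l:=N^{-1}\sum_{i=1}^n k_S^l(X_i)=a_l(S)f(0)+O(r_n)\quad\text{a.s.},\qquad l=1,2.\tag{3}$$
Hence
$$E^*T^*=0,\qquad\operatorname{Var}^*T^*=\hat\mu_2-h^d\hat\mu_1^2=\sigma^2(S)+O(r_n)\quad\text{a.s.}\tag{4}$$
Both $T$ under $P$ and $T^*$ under $P^*$ are sums of independent terms of size $O(N^{-1/2})=O(r_n)$. Apply Lemma 1 to $T/\sigma(S)$ and to $T^*/\sigma(S)$. Both distribution functions are within $O(r_n)$ of $\Phi$, which proves case (i). ∎

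### 4.2. Sample covariance matrix

Let $\Sigma=\operatorname{Cov}X$, which is positive definite because $X$ has a density. Put $\sigma=\sigma(\Sigma)$, $\delta=\|S-\Sigma\|$ and $\mathcal A=\{A:\Sigma/2\le A\le2\Sigma\}$.

An average of $n$ centred i.i.d. variables in $L^{3/2}$ is $O(n^{-1/3})$ almost surely (the Marcinkiewicz–Zygmund law) and in $L^{3/2}$ (von Bahr and Esseen [10]). Hence $\delta=O(r_n)$ almost surely and in mean. We also use Helmert's identity
$$(n-1)S=\sum_{j=2}^nZ_jZ_j^T,\qquad Z_j=\sqrt{(j-1)/j}\,(X_j-\bar X_{j-1}),\tag{5}$$
where $\bar X_j$ is the mean of the first $j$ observations.

*Step 1: the Bootstrap law.* Condition on the first $n'=n-d-1$ observations. The $d\times(d+1)$ matrix $Z=(Z_{n'+1},\dots,Z_n)$ then has a uniformly bounded density. For matrices of this shape, $Z\mapsto ZZ^T$ sends Lebesgue measure to a constant multiple of Lebesgue measure on the positive definite matrices [11, Theorem 2.1.14]. So $S$ has conditional density $O(n^{d(d+1)/2})$.

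The set of $A\in\mathcal A$ violating (2) depends only on the first $n'$ observations. By Fubini's theorem its expected volume is $O(n^{-p})$. With $p=d(d+1)/2+2$, the matrix $S$ falls in this set with probability $O(n^{-2})$.

Almost surely $S\in\mathcal A$ eventually, and the last $d+1$ observations change each kernel sum by $O(1)$. Thus (3) and (4) still hold. Since $\delta=O(r_n)$, Lemma 1 gives
$$\|P^*(T^*\le z)-\Phi(z/\sigma)\|_\infty=O(r_n)\quad\text{a.s.}\tag{6}$$

*Step 2: observations outside $B$.* For a small constant $c>0$, put
$$\mathcal E=\Big\{\delta\le c,\ |\bar X_n-EX|\le1,\ \max_{i\le n}|X_i|\le c\sqrt n\Big\},\qquad R=\sum_{X_i\notin B}k_S(X_i).$$
Markov's inequality gives $P(\mathcal E^c)=O(r_n)$.

Fix values of $X_1,\dots,X_{n-1}$ compatible with $\mathcal E$, so that $\bar X_{n-1}=O(1)$. Write $X_n=\rho\theta$ with $|\theta|=1$ and $1\le\rho\le c\sqrt n$. By (5), $S\in\mathcal A$ and $dS/d\rho=O(\rho/n)$ throughout this range. Thus $s=\rho(\theta^TS^{-1}\theta)^{1/2}$ satisfies $s\asymp\rho$ and $ds/d\rho=s/\rho+O(c^2)\asymp1$. By b),
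$$\int_1^{c\sqrt n}K(s^2/h^2)\rho^{d-1}d\rho\le C\int_0^\infty K(s^2/h^2)s^{d+1}ds=O(h^{d+2}).$$
Since $f$ is bounded and the observations are exchangeable,
$$E[R1_{\mathcal E}]=O(Nh^2).\tag{7}$$

*Step 3: freezing $S$.* Group the observations in $B$, in order of index, into $J$ blocks of size $m$, leaving fewer than $m$ over. Let $\mathcal G$ be generated by the set $\{i:X_i\in B\}$, the observations in no block, and the sums of $\psi$ over each block. Then $S$, $R$ and $\mathcal E$ are $\mathcal G$-measurable, and the blocks are independent given $\mathcal G$.

Let $\varphi_j,L_j$ be given by Lemma 4 for block $j$. Put $\zeta_j=m\varphi_j(0)$, and let $H_j$ be the sum of $k_S$ over that block. Lemma 2 applies to $\varphi_j$, which vanishes outside $B$, with constant $O(L_j)$. On $\mathcal E$ it gives
$$E(H_j\mid\mathcal G)=h^d\big(a_1(S)\zeta_j+O(h^2L_j)\big),\qquad\operatorname{Var}(H_j\mid\mathcal G)=h^d\big(a_2(S)\zeta_j+O(hL_j)\big).$$
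For the variance, the cross terms are $O(h^{2d}L_j)$ by the bound on $\chi$. The squared mean is $O(h^{2d}\zeta_j^2+h^{d+2}L_j)$ because $H_j$ is bounded, and $\zeta_j^2=O(L_j)$.

Put $D=n^{-1}\sum_j\zeta_j-f(0)$ and $\Lambda=n^{-1}\sum_jL_j$. Summing over the blocks, we get on $\mathcal E$
$$\begin{aligned}E(T\mid\mathcal G)&=\sqrt Na_1(S)D+O\big(\sqrt Nh^2\Lambda+(1+R)/\sqrt N\big),\\ \operatorname{Var}(T\mid\mathcal G)&=\sigma^2+O(\delta+|D|+h\Lambda).\end{aligned}\tag{8}$$
Now $mJ$ is within $m$ of a binomial variable with parameters $n$ and $P(X\in B)$. Given $J$, the pairs $(\zeta_j,L_j)$ are i.i.d., with $E\zeta_j=mf(0)/P(X\in B)$ and with $E\zeta_j^2$ and $EL_j$ finite. Therefore
$$|ED|+ED^2=O(1/n),\qquad E\Lambda=O(1).$$
In particular, $\Delta=\sqrt Na_1(\Sigma)D/\sigma$ satisfies $|E\Delta|+E\Delta^2=O(h^d)$.

Apply Lemma 1 to $T/\sigma-\Delta$, conditionally on $\mathcal G$. On $\mathcal E$ we have $\delta|\Delta|\le\delta+\Delta^2$, so (8) gives
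$$\|P(T\le z\mid\mathcal G)-\Phi(z/\sigma-\Delta)\|_\infty\le C\Big(\delta+\Delta^2+|D|+r_n\Lambda+\frac{1+R}{\sqrt N}\Big).$$
By (1) and (7), the right side has expectation $O(r_n)$ on $\mathcal E$. Taylor's formula gives
$$|E\Phi(z/\sigma-\Delta)-\Phi(z/\sigma)|\le|E\Delta|+E\Delta^2=O(r_n).$$
Since $P(\mathcal E^c)=O(r_n)$, it follows that $\|P(T\le z)-\Phi(z/\sigma)\|_\infty=O(r_n)$. Together with (6), this proves case (ii). ∎

### 4.3. Remarks

**Normalisation.** The proof in [3] uses the factor $\det(S)^{1/4}$ where its statement has $\det(S)^{1/2}$. The Theorem holds for both. In case (i) the distance is unchanged. In case (ii), $T$ and $T^*$ are multiplied by a constant and by $(\det\Sigma/\det S)^{1/4}=1+O(\delta)$. The latter factor is fixed under both conditionings and is absorbed by the errors above.

**The range of $\lambda$.** Let $\lambda>4/(d+1)$, let $f$ be standard normal, and take $x=0$ and $S=I$. Put $b_n=\sqrt Nh^2$. Dominated convergence gives $ET\sim-c_1b_n$ with $c_1>0$. The argument of Section 4.1, applied to $T-ET$ and $T^*$, gives almost surely, for large $n$,
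$$P(T\le0)-P^*(T^*\le0)=\Phi\big(-ET/\sigma(I)\big)-\tfrac12+O\big(h+\sqrt{(\log n)/N}\big)\ge c_2\min(1,b_n).$$
The error term is negligible because $d\lambda>2$. The ratio $\min(1,b_n)/r_n$ exceeds a positive power of $n$, so the conclusion fails for $M_n=\log n$.

Nor can $\lambda$ be left free in case (ii). For the same $f$ and $\lambda>4/d$, Step 1 gives $T\le-c_3b_n+O(\sqrt{\log n})\to-\infty$ a.s., while $T^*$ is asymptotically normal.

**The moment condition.** In case (ii), take $d=1$, $\lambda=2$, and Student's density with $\alpha\in(2,3)$ degrees of freedom. All moments of order below $\alpha$ are finite, and $n^{1-2/\alpha}(S-\Sigma)$ has a nondegenerate stable limit.

The proof of (4) in Step 1 used only $S\to\Sigma$, so the Bootstrap distribution function is within $O(r_n)$ of $\Phi(z/\sigma(S))$. Suppose the conclusion held with $M_n=\log n$. Then the variances $S,S'$ of two independent samples would satisfy $S-S'=O(r_n\log n)=o(n^{2/\alpha-1})$ a.s. This contradicts the stable limit.
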